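\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{\large Capacity Limits as a Sampling Design: Estimating the Content of
Unassessed Hotline Calls Without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mental health hotline knows when each unanswered call was made but not what it
was about. Current estimates of this content treat assessment as an independent
coin flip and require demand and content to vary smoothly in time. Under
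independent assessment, some smoothness is unavoidable. We show that none is
needed when calls go unassessed because all operators are busy. The random
lengths of other calls then form a sampling design whose inclusion probabilities
can be computed from the log. Let $n$ scale the number of attempts. In Erlang's
loss system with two or more operators, the number of unassessed attempts with a
given clinical profile can be estimated with mean squared error of order $n$,
uniformly over bounded measurable log-demand and content curves. With one
operator, the minimax order is $n\log n$. We find the exact local minimax
constant in both cases. For one operator and H\"older smoothness $\alpha<1/4$,
the risk is asymptotically $\frac{1-4\alpha}{2+4\alpha}\log n$ times the
classical missing-at-random variance, and the logarithm disappears at
$\alpha=1/4$. With many operators, root-$n$ estimation remains possible when the
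duration distribution is unknown and varies with time and content.
\end{abstract}

\section{Introduction}

Crisis hotlines often receive far more calls than they can answer, and planners
need to know how much risk lies in the remainder. Zhang and Ouyang (2026) study
this problem for China's 12356 hotline. Their Joint Marked Dynamic Factor Model
(JM-DFM) lets a smooth latent state drive demand and content, and lets each
attempt be assessed independently with a probability $\pi_R(t)$. They estimate
that about 35 unassessed attempts per day at one site involve suicidal ideation.

Smoothness matters for such an estimate. A short surge of demand produces many
unassessed attempts and few extra assessments, so a smoother gives its content
too little weight. We ask whether the latent state has to be smooth at all, once
capacity is modeled as the reason that attempts go unassessed.

The literature on missing data suggests that it does. With independent
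observations and an unknown observation probability, a mean cannot be estimated
uniformly consistently without smoothness (Robins and Ritov, 1997). If the
covariate is scalar, and the inverse observation probability and the regression
have H\"older smoothness $\alpha<1/4$, no estimator converges faster than
$n^{-4\alpha/(1+4\alpha)}$ (Robins et al., 2009). Known probabilities remove this
obstacle (Horvitz and Thompson, 1952; Robins et al., 1994), unless they approach
zero (Khan and Tamer, 2010; Dorn, 2025). The closest result to our one-operator
theorem is due to Mou et al.\ (2023). They obtain minimax risk of order
$n^{-1}\log n$ when a known propensity vanishes linearly at a fixed point and the
regression lies in a Sobolev ball. In our problem every time point has positive
access probability, and the small probabilities occur at random locations.

A second literature concerns inference for queues (Asanjarani et al., 2021). It
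includes estimation of demand and patience when lost customers are unobserved
(Inoue et al., 2020; Bodas et al., 2023). Here lost attempts are timed, and their
marks are the target. To our knowledge, the attainable accuracy for this target
has not been studied.

We make three contributions. First, with at least two operators, we give an
estimator that attains the root-$n$ rate with no smoothness, and we prove that its
constant is optimal. Second, we show that a single operator costs a logarithm
exactly when $\alpha<1/4$, and we determine its coefficient. In both cases the
dependence created by the capacity limit removes the polynomial barrier that holds
under independent access. Third, we extend the rates to unknown, content-dependent
durations. With many operators, this covers the log-Gaussian durations of the
JM-DFM under any bounded measurable latent state.

Section~2 states the questions. Section~3 gives the model and estimators, and
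Section~4 the theory. Section~5 relates the results to the 12356 hotline, and
Section~6 discusses limitations. All proofs are in the Supplementary Material at
the end.

\section{Data and Scientific Questions}

\subsection{The Hotline as a Loss System}

The log contains the time of every attempt, and the content and duration of every
assessed call. We suppose that an attempt is assessed if an operator is free and
is lost otherwise. The \emph{load} is the number of attempts expected during one
mean call duration. At constant load $\rho$, one operator assesses a proportion
$1/(1+\rho)$ of attempts.

This mechanism ignores content, yet it can mislead a smoother. Suppose the load
alternates between $2$ and $20$ over equal spells, with ideation proportions
$5\%$ and $15\%$. Let the spells be long relative to a call but too short for the
smoother to resolve. The assessed rates are $2/3$ and $20/21$, and the unassessed
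rates are $4/3$ and $400/21$. The smoother therefore imputes $10.9\%$ to the
unassessed attempts, whose true proportion is $14.3\%$.

\subsection{Scientific Questions and Target Estimand}

Let $R_i$ indicate that attempt $i$ is assessed, and let $Y_i$ indicate the
clinical profile of interest. Our target is the realized count
\[
V=\sum_{i=1}^N(1-R_i)Y_i .
\]
Its expectation is the estimand $U_{\mathcal R}$ of Zhang and Ouyang (2026).
\begin{enumerate}
\item[Q1.] \emph{Estimation without smoothness.} How well can $V$ be estimated
when demand and content vary arbitrarily in time?
\item[Q2.] \emph{Number of operators.} Does the answer depend on staffing?
\item[Q3.] \emph{Call durations.} How much must be known about their
distribution?
\end{enumerate}

\section{Capacity-Limited Access Model}

\subsection{Model Setup}

The attempt times $S=\{s_1<\dots<s_N\}$ form a Poisson process on $[0,1]$ with
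intensity $n\lambda(t)$. Given $S$, the pairs consisting of $Y_i$ and the
potential duration of call $i$ are independent, with laws depending only on $s_i$.
Write $p(t)=\Pr(Y_i=1\mid s_i=t)$. There is a known number $c$ of operators, all
free at time $s_0=0$. The scaled gaps are $g_i=n(s_i-s_{i-1})$.

Fix $0<\lambda_-<\lambda_+<\infty$ and $L\ge1$. Let $\cP_0$ contain all measurable
pairs $(\lambda,p)$ with $\lambda_-\le\lambda\le\lambda_+$ and $0\le p\le1$. For
$0<\alpha\le1$, let $\cP_\alpha\subset\cP_0$ contain the pairs whose
$\alpha$-H\"older seminorms are at most $L$.

\begin{assumption}\label{a:exp}
Durations are exponential with mean $1/n$, independently of times and content,
and $c$ is fixed.
\end{assumption}

Under Assumption~\ref{a:exp}, $\lambda(t)$ is the load and $n$ is the length of
the study in mean call durations. Section~4.3 relaxes this assumption.

\subsection{Missingness Mechanism and Inclusion Probabilities}

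Let $Q_i^-$ and $Q_i$ count the busy operators just before and just after attempt
$i$. Given $S$, they form a Markov chain with $Q_0=0$ and
\begin{equation}\label{eq:chain}
Q_i^-\sim\mathrm{Binomial}(Q_{i-1},e^{-g_i}),\qquad
R_i=\one\{Q_i^-<c\},\qquad Q_i=Q_i^-+R_i .
\end{equation}
A forward recursion on $c+1$ states therefore gives
\[
\pi_i=\Pr(R_i=1\mid S).
\]
Unlike $\pi_R(t)$, these probabilities involve no unknown function. For $c=1$ and
$i\ge2$, they reduce to $\pi_i=1-e^{-g_i}$.

Let $\Pi$ be the corresponding probability for an attempt preceded by infinitely
many independent exponential gaps of rate $\rho$; it is well defined by
Lemma~\ref{l:forget}. Put
\[
\bar\pi_c(\rho)=\E\,\Pi,\qquad \Gamma_c(\rho)=\E(1/\Pi).
\]
Since Poisson arrivals see time averages (Wolff, 1982), $1-\bar\pi_c(\rho)$ is
Erlang's loss probability $(\rho^c/c!)/\sum_{j\le c}\rho^j/j!$.

\subsection{Estimation}

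Let $K=\lceil\log^2n\rceil$. Let $m_i$ be the mean of $Y_j$ over the assessed
attempts with $i-2K\le j\le i-K$, or zero if there are none. We use the augmented
weighting estimator
\begin{equation}\label{eq:est}
\widehat V=\sum_{i=1}^Na_i\Big\{m_i+\frac{R_i}{\pi_i}(Y_i-m_i)\Big\}
-\sum_{i=1}^NR_iY_i .
\end{equation}
For $c\ge2$, take $a_i=1$.

For $c=1$, attempts that follow very short gaps are rarely assessed. We transfer
their weight to attempts that follow slightly longer gaps. For
$0\le\alpha\le1/4$, put
\[
\kappa_\alpha=\frac{1-4\alpha}{2+4\alpha},\qquad h=n^{-\kappa_\alpha},\qquad
u=h/n .
\]
Inspect the windows $[t-u,t),[t-2u,t-u),\dots$ in turn. Let $r(t)$ be the number
that contain an attempt before the first empty one is reached, and set
\begin{equation}\label{eq:a}
a_i=a(s_i),\qquad a(t)=1+r(t-u)-r(t).
\end{equation}
For $i\ge2$, this gives $a_i=0$ if $g_i\le h$, $a_i\ge2$ if $h<g_i\le2h$, and
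$a_i=1$ otherwise. Because $a-1$ is a difference of shifts, the bias of the
transfer is of second order.

\section{Theoretical Results}

We give bounds that are uniform over $\cP_\alpha$, together with exact constants
near a reference pair $(\lambda_0,p_0)$, such as a fitted JM-DFM.

\begin{assumption}\label{a:ref}
The functions $\lambda_0$ and $p_0$ are Lipschitz on $[0,1]$, with
$\lambda_-<\lambda_0<\lambda_+$ and $0<p_0<1$. If $\alpha>0$, their
$\alpha$-H\"older seminorms are less than $L$.
\end{assumption}

Define
\[
M_n(\alpha,\delta)=\inf_{V^*}\ \sup\big\{\E(V^*-V)^2:\ (\lambda,p)\in\cP_\alpha,\
\|\lambda-\lambda_0\|_\infty+\|p-p_0\|_\infty\le\delta\big\},
\]
where $V^*$ ranges over all estimators. We say that the \emph{local minimax risk
over $\cP_\alpha$ is $v_n$} if the upper and lower limits in $n$ of
$M_n(\alpha,\delta)/v_n$ both tend to one as $\delta\downarrow0$. Write
$\sigma^2=p_0(1-p_0)$. Our benchmark is
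\begin{equation}\label{eq:bench}
n\int_0^1\lambda_0\sigma^2\{1/\bar\pi_c(\lambda_0)-1\}\,dt .
\end{equation}
It is the risk of augmented weighting under independent access when both $p_0$ and
the access curve $\bar\pi_c(\lambda_0)$ are known.

\begin{proposition}[Overlap created by call durations]\label{p:overlap}
Under Assumption~\ref{a:exp} with $c\ge2$, we have
$\sup_{\cP_0}\E\sum_i\pi_i^{-5/4}=O(n)$ and
$1/\bar\pi_c(\rho)<\Gamma_c(\rho)<\infty$ for every $\rho>0$. In contrast,
$\Gamma_1(\rho)=\infty$.
\end{proposition}

Two attempts that arrive almost together can both be assessed only if there are at
least two operators. This is the source of the dichotomy below.

\subsection{Root-$n$ Estimation with Two or More Operators}

\begin{theorem}[Two or more operators]\label{t:two}
Under Assumption~\ref{a:exp} with $c\ge2$,
$\sup_{\cP_0}\E(\widehat V-V)^2=O(n)$. If Assumption~\ref{a:ref} also holds, the
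local minimax risk over $\cP_0$ is
\[
n\int_0^1\lambda_0\sigma^2\{\Gamma_c(\lambda_0)-1\}\,dt,
\]
and $\widehat V$ attains it.
\end{theorem}

Theorem~\ref{t:two} answers Q1. Relative to \eqref{eq:bench}, the whole cost of
dropping smoothness is that $1/\E\,\Pi$ becomes $\E(1/\Pi)$. The estimator does
not use the reference pair.

\subsection{The Logarithmic Cost of a Single Operator}

\begin{theorem}[One operator]\label{t:one}
Suppose Assumption~\ref{a:exp} holds with $c=1$. For $0\le\alpha\le1/4$,
\[
\sup_{\cP_\alpha}\E(\widehat V-V)^2=O(n+\kappa_\alpha n\log n).
\]
If $\alpha<1/4$ and Assumption~\ref{a:ref} holds, the local minimax risk over
$\cP_\alpha$ is
\[
\frac{1-4\alpha}{2+4\alpha}\;n\log n\int_0^1\lambda_0^2\sigma^2\,dt,
\]
and $\widehat V$ attains it. For $\alpha<1/4$, the minimax risk over all of
$\cP_\alpha$ is $\{1+o(1)\}\kappa_\alpha\lambda_+^2(n\log n)/4$.
\end{theorem}

Since $1/\bar\pi_1(\rho)-1=\rho$, the local risk is $\kappa_\alpha\log n$ times
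\eqref{eq:bench}. The classical threshold $\alpha=1/4$ thus survives with one
operator, but falling below it costs only a logarithm. A second operator removes
the threshold for the rate, which answers Q2.

\subsection{Unknown and Content-Dependent Durations}

Let $q(a\mid t,y)$ be the hazard at age $a$ of a call that starts at $t$ with
$Y=y$.

\begin{assumption}\label{a:gen}
One of the following holds.

(a) The number $c$ is fixed, $n/L\le q\le nL$, and an estimate is available with
$\sup|\widehat q/q-1|=O_p(n^{-1/2})$.

(b) For some $\gamma>0$, $c\ge\gamma n$. As a function of $a\in[0,1]$, the hazard
is bounded by $L$, is $L$-Lipschitz, and is at least $1/L$ for
$a\ge\gamma/(4\lambda_+)$. It is otherwise unknown.
\end{assumption}

Part (a) allows a parametric duration model that depends on content. Part (b)
keeps durations fixed while intensity grows, as in Zhang and Ouyang (2026), and
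asks for no regularity in $t$. For large enough $L$ it holds for mixtures of
log-Gaussian laws with parameters in a compact set.

For $c\ge2$ and $i\ge3$, let $F_i$ count the free operators just after attempt
$i-2$, and refer to the calls then in progress as \emph{old}. Let $A_i$ be the
event that
\begin{itemize}
\item at least $2-F_i$ old calls end in $(s_{i-2},s_{i-1})$, or
\item some old call ends in $(s_{i-1},s_i)$.
\end{itemize}
This event is observed and implies $R_i=1$. Let $e_i$ be its probability given $S$
and the history up to $s_{i-2}$. For $c=1$, take $A_i=\{R_i=1\}$ and condition at
$s_{i-1}$ instead. For $i\le\min(c,2)$, let $A_i$ be the sure event and
$e_i=\widehat e_i=1$. With $a_i$ chosen for $\alpha=0$, define
\[
\widetilde V=\sum_ia_i\one(A_i)Y_i/\widehat e_i-\sum_iR_iY_i .
\]
Under (a), compute $\widehat e_i$ from $\widehat q$. Under (b), let
$t_1<t_2<\cdots$ be the completion times, let $t_{l(i)}$ be the first one after
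$s_i$, and let $k=\lceil\sqrt n\rceil$. Set $\widehat e_i=f_i(\widehat x_i)$, where
\[
\widehat x_i=\frac{k}{n(t_{l(i)+k}-t_{l(i)})},\qquad
f_i(x)=1-e^{-x(g_{i-1}+g_i)}\big(1+xg_{i-1}\one\{F_i=0\}\big).
\]
If $F_i\ge2$, or if too few completions remain before time $1$, set
$\widehat e_i=1$.

\begin{theorem}[General durations]\label{t:gen}
Along any sequence of models with $(\lambda,p)\in\cP_0$ that satisfies
Assumption~\ref{a:gen}, $\widetilde V-V=O_p(\sqrt n)$ if $c\ge2$, and
$\widetilde V-V=O_p(\sqrt{n\log n})$ if $c=1$.
\end{theorem}

Theorem~\ref{t:gen} answers Q3. In a large service, the completion times reveal
the sampling design, and no model has to be fitted to demand, content, or
duration.

\section{Implications for the 12356 Hotline Records}

The call-level records are confidential, so we use only the summaries in Zhang and
Ouyang (2026). They estimate $31{,}816$ attempts over 163 seven-hour evenings and
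report a mean assessed duration of $24.1$ minutes. These figures give a load of
$11.2$ and $n\approx2{,}840$. At that load, Erlang's formula leaves $91.8\%$ of
attempts unassessed with one operator and $83.7\%$ with two. The reported value is
$91.7\%$. Staffing is not reported, but the evening figures are consistent with
the one-operator case.

For a rough calibration, treat the evenings as one stream with constant load and
the reported ideation proportion of $9.3\%$. The benchmark \eqref{eq:bench} then
gives a root mean squared error of about $173$, against a reported evening count
of $2{,}711$. Dropping all smoothness multiplies this error by
$\{(\log n)/2\}^{1/2}\approx2.0$. This is a leading-order calculation, and the
omitted terms need not be small at this $n$.

\section{Discussion}

When calls are lost because operators are busy, the lengths of earlier calls
randomize which attempts are assessed. This randomization can replace a smoothness
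assumption on the latent state. It is essential to the result: with constant
durations, the root-$n$ rate fails over $\cP_0$ for every fixed $c$
(Section~S3.2).

The analysis has two main limitations. First, it assumes Poisson attempts,
constant known staffing, and no waiting. Redialing would make attempt times depend
on earlier assessments and would change the weights. Second, the exact constants
require exponential durations, and for $c\ge2$ we have determined the constant
only at $\alpha=0$. Theorem~\ref{t:gen} does not cover a small service with
log-Gaussian durations, whose hazard vanishes at age zero.

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Throughout, $\ell=\log n$, $p_i=p(s_i)$, and sums over attempts run over $i\le N$.
The letter $C$ denotes constants that do not depend on $n$ or on $(\lambda,p)$.
Assumption~\ref{a:exp} is in force in Sections S1--S3. We use the Mecke formula
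\[
\E\sum_i\psi(s_i,S\setminus\{s_i\})=n\int_0^1\lambda(t)\,\E\psi(t,S)\,dt
\]
and its iterates (Last and Penrose, 2017, Chapter 4).

\subsection*{S1\quad Preliminary Results}

Continue the attempts after time $1$ at rate $n\lambda_+$. Given the past at
$s_{i-1}$, the gap $g_i$ has density at most $\lambda_+e^{-\lambda_-g}$, and it
exceeds $x$ with probability at least $e^{-\lambda_+x}$. Suppose $\psi\ge0$ is a
function of $k$ consecutive gaps whose mean, given the past before them, is at
most $B$. Since $i\le N$ implies $s_{i-k}\le1$,
\begin{equation}\label{eq:sum}
\E\sum_{k\le i\le N}\psi(g_{i-k+1},\dots,g_i)\le(1+n\lambda_+)B .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:overlap}]
Give each operator a Poisson clock of rate $n$ whose rings end the current call.
Let $c\ge2$. Attempt $i$ is assessed if the first clock rings in gap $i$. It is
also assessed if the first two clocks both ring in gap $i-1$. Hence
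\begin{equation}\label{eq:low}
\pi_i\ge\max\{1-e^{-g_i},(1-e^{-g_{i-1}})^2\}\ge C^{-1}\min(1,g_i+g_{i-1}^2).
\end{equation}
The set $\{g_i+g_{i-1}^2\le x\}$ has area at most $x^{3/2}$. So $\pi_i^{-5/4}$ is
bounded by a function of two gaps with bounded conditional mean, and
\eqref{eq:sum} applies. The same bound gives $\Gamma_c<\infty$. The variable $\Pi$
is not constant, since $\E\,\Pi<1$ and $\Pi\to1$ as the last gap grows. Jensen's
inequality is therefore strict. For $c=1$, we have $\Pi=1-e^{-g}\le g$ and
$\E(1/g)=\infty$.
\end{proof}

Let $\cG_j$ be generated by $S$ and $(Q_i^-,Y_i)_{i\le j}$, with
$\cG_j=\sigma(S)$ for $j\le0$. Put $e_{i,k}=\E(R_i\mid\cG_{i-k})$ and
\[
b_{i,k}=\prod_{j=0}^{k-1}\{1-(1-e^{-g_{i-j}})^c\}\quad(0\le k<i),\qquad
b_{i,k}=0\quad(k\ge i).
\]

\begin{lemma}\label{l:forget}
Given $S$, the variable $e_{i,k}$ lies in an interval of length $b_{i,k}$. There
is $\omega<1$ such that $\E\sum_ib_{i,k}\le Cn\omega^k$ for all $k$.
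\end{lemma}

\begin{proof}
In \eqref{eq:chain}, $Q_j^-=0$ has probability at least $(1-e^{-g_j})^c$ from
every state. Chains started from any two values of $Q_{i-k}$ can thus be coupled
to meet by attempt $i$, except with probability $b_{i,k}$. The same coupling shows
that $\Pi$ exists as a limit. Each gap exceeds $1$ with conditional probability at
least $e^{-\lambda_+}$, so \eqref{eq:sum} gives the second claim.
\end{proof}

A \emph{local sequence} is a sequence of pairs $(\lambda,p)$ that converges
uniformly to $(\lambda_0,p_0)$. By a diagonal argument, it suffices to prove the
local upper bounds along such sequences.

\begin{lemma}\label{l:local}
Along a local sequence, the following hold.

(i) Add an attempt at $t\in(0,1)$. Its lags $\{n(t-s):s\in S,\ s<t\}$ and its
inclusion probability converge jointly in law to $(\eta,\Pi)$, where $\eta$ is a
Poisson process of rate $\lambda_0(t)$ and $\Pi$ is computed from $\eta$.

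(ii) $\E\sum_i(m_i-p_i)^2=o(n)$, and likewise with $p_{i-1}$ in place of $p_i$.
\end{lemma}

\begin{proof}
Any fixed number of preceding gaps converges in total variation, so (i) follows
from Lemma~\ref{l:forget}.

For (ii), each attempt is assessed with probability at least $1/(1+\lambda_+)$
given the past. For $i>2K$, the number of labels averaged in $m_i$ therefore
dominates a $\mathrm{Binomial}\{K,1/(1+\lambda_+)\}$ variable. Given the times and
access indicators, these labels are independent with means $p_j$. Also
$\E(s_i-s_{i-2K})\le CK/n$. Hence $\E\{(m_i-p_i)^2;\,i\le N\}\to0$ uniformly in
$i>2K$, and the same holds with $p_{i-1}$. The indices $i\le2K$ and
$i>2\lambda_+n$ contribute $o(n)$.
\end{proof}

\subsection*{S2\quad Upper Bounds}

\subsubsection*{S2.1\quad Upper bounds in Theorem~\ref{t:two}}

With $d_i=p_i-m_i$, write $\widehat V-V=Z_1+Z_2$, where
\[
Z_1=\sum_i(R_i/\pi_i-1)(Y_i-p_i),\qquad Z_2=\sum_i(R_i/\pi_i-1)d_i .
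\]
Given $S$, the labels are independent of one another and of access. Thus
$\E Z_1^2=\E\sum_ip_i(1-p_i)(1/\pi_i-1)$, which is $O(n)$ by
Proposition~\ref{p:overlap}. That proposition also gives uniform integrability of
$1/\pi_i$. Along a local sequence, the Mecke formula and Lemma~\ref{l:local}(i)
then give $\E Z_1^2/n\to\int\lambda_0\sigma^2\{\Gamma_c(\lambda_0)-1\}$.

It remains to show that $\E Z_2^2$ is $O(n)$ uniformly and $o(n)$ locally. Since
$e_{i,0}=R_i$,
\[
Z_2=\sum_{k=0}^{K-1}Z_{2,k}+Z_3,\qquad
Z_{2,k}=\sum_id_i\frac{e_{i,k}-e_{i,k+1}}{\pi_i},\qquad
Z_3=\sum_id_i\frac{e_{i,K}-\pi_i}{\pi_i}.
\]
A nonnegative variable confined to an interval of length $b$ has variance at most
$b$ times its mean. Each $Z_{2,k}$ is a martingale sum, because $d_i$ is
$\cG_{i-K}$-measurable. Lemma~\ref{l:forget} and H\"older's inequality give
\[
\E Z_{2,k}^2\le\E\sum_i\frac{d_i^2\,b_{i,k}\,e_{i,k+1}}{\pi_i^2}
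\le\E\sum_i\frac{b_{i,k}}{\pi_i}\le Cn\omega^{k/5}.
\]
Splitting the first bound at $\pi_i=x$ also gives
$\E Z_{2,k}^2\le x^{-2}\E\sum_id_i^2+Cx^{1/4}n$ for every $x>0$. Along a local
sequence, Lemma~\ref{l:local}(ii) therefore yields $\E Z_{2,k}^2=o(n)$ for each
$k$. By dominated convergence, $\sum_k(\E Z_{2,k}^2)^{1/2}$ is $O(\sqrt n)$
uniformly and $o(\sqrt n)$ locally.

Finally, the Cauchy--Schwarz inequality and H\"older's inequality with exponents
$5/4$, $10$, $10$ give
$\E Z_3^2\le\E\sum_iNb_{i,K}/\pi_i\le Cn^2\omega^{K/10}\to0$. \qed

\subsubsection*{S2.2\quad Upper bounds in Theorem~\ref{t:one}}

\begin{lemma}\label{l:shift}
For $0\le\alpha\le1/4$, $\ \sup_{\cP_\alpha}\E\{\sum_i(a_i-1)Y_i\}^2\le Cn$.
\end{lemma}

\begin{proof}
Let $W_k(t)=\one\{r(t)\ge k\}$. Then $\E W_k(t)\le\beta^k$, where
$\beta=1-e^{-\lambda_+h}\le\min(\lambda_+h,1-e^{-\lambda_+})$. So $a(t)$ has
bounded second moment. It is also predictable. Put $f=\lambda p$ on $[0,1]$ and
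$f=0$ elsewhere. By \eqref{eq:a}, the sum in the lemma is a martingale of variance
$O(n)$ plus its compensator
\[
Z=n\int_0^1r(t)\{f(t+u)-f(t)\}\,dt .
\]
The variables $W_k(t)$ and $W_k(t')$ are independent when $|t-t'|>ku$. Since
$r=\sum_{k\ge1}W_k$, the standard deviation of $Z$ is at most
$C\sum_k(nk\beta^k)^{1/2}\le C\sqrt n$.

To bound $\E Z$, extend $\lambda$ to negative times by $\lambda(0)$, and define
\[
G(t)=\sum_{k\ge1}\prod_{j=1}^k
\Big\{1-\exp\Big(-n\int_{t-ju}^{t-(j-1)u}\lambda\Big)\Big\}\quad(0\le t\le1),
\]
with $G=0$ elsewhere. The $k$th term equals $\E W_k(t)$ for $t\ge ku$, so
$n\int_0^1|G-\E r|\le\sum_kkh\beta^k\le C$. Each factor is at most $\beta$ and
changes by at most $Ch|t-t'|^\alpha$ between $t$ and $t'$. Hence $G\le Ch$, and
$|G(t)-G(t')|\le Ch|t-t'|^\alpha$ on $[0,1]$.

Let $D(v)=\int G(t)\{f(t+v)-f(t)\}\,dt$. For every $v>0$,
\[
|2D(v)-D(2v)|=\Big|\int\{G(t)-G(t-v)\}\{f(t+v)-f(t)\}\,dt\Big|\le Chv^{2\alpha},
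\]
where the endpoints of $[0,1]$ contribute at most $Ch\min(v,1)$. As $D$ is
bounded,
\[
|D(u)|\le\sum_{j\ge0}2^{-j-1}|2D(2^ju)-D(2^{j+1}u)|\le Chu^{2\alpha}.
\]
Our choice of $h$ gives $nhu^{2\alpha}=\sqrt n$, so $|\E Z|\le C\sqrt n$.
\end{proof}

The rest of the error is $Z'=\sum_ia_i(R_i/\pi_i-1)(Y_i-m_i)$. For $c=1$, the
$R_i$ are independent given $S$. So $Z'$ is a martingale sum, and
\[
\E Z'^2=\E\sum_{i\ge2}\frac{a_i^2\{p_i(1-p_i)+(p_i-m_i)^2\}}{e^{g_i}-1}.
\]
By the Mecke formula, the terms with $g_i\le2h$ contribute at most
\[
h^{-1}\E\sum_ia_i^2\one\{a_i\ge2\}\le Cn\beta/h\le Cn .
\]
The other terms have $a_i=1$. Condition on the past at $s_{i-1}$, which determines
$m_i$, and integrate over $g_i$. The range $g_i>1$ contributes at most one, and
$\int_h^1dg/g=\kappa_\alpha\ell$. The conditional mean is therefore at most
$1+\lambda_+\kappa_\alpha\ell$, which proves the uniform bound.

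Along a local sequence, the conditional mean is at most
\[
1+\kappa_\alpha\ell\,\{(\lambda_0\sigma^2)(s_{i-1})+C(p_{i-1}-m_i)^2+o(1)\}.
\]
Summing and applying Lemmas~\ref{l:local}(ii) and~\ref{l:shift} gives the local
upper bound. If we instead take $m_i=1/2$, the conditional mean is at most
$1+\lambda_+\kappa_\alpha\ell/4$ throughout $\cP_\alpha$. This gives the upper
bound on the global minimax risk. \qed

\subsection*{S3\quad Lower Bounds}

\subsubsection*{S3.1\quad A mixture bound}

We perturb the curves by random signs on small cells, following Birg\'e and
Massart (1995) and Robins et al.\ (2009). Here content depends on the signs that
governed \emph{earlier} demand. This places the perturbation on attempts that are
likely to be lost.

Divide $[0,1]$ into cells of length $b/n$, with $b\le1$, and let $j(t)$ index the
cell containing $t$. Group the cells into blocks of $\lceil\sqrt\ell/b\rceil$. Let
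$\xi_j$ be independent symmetric signs. Independently, give the blocks independent
signs $T_B$ with mean $\theta\in(-1,1)$. For $t$ in block $B$, set
\begin{equation}\label{eq:prior}
\lambda(t)=\lambda_0(t)\{1+\eps\varphi(t)\xi_{j(t)}\},\qquad
p(t)=p_0(t)+\sigma^2(t)\,T_B\,\zeta(t).
\end{equation}
Here $0<\eps\le\ell^{-3}$, and $\varphi$ is nonrandom with $0\le\varphi\le1$. The
function $\zeta(t)$ depends only on $t$ and the $\xi_j$ in block $B$, and
$|\zeta|\le2\eps$. All these pairs converge uniformly to $(\lambda_0,p_0)$.

Given $S$, the $\xi_j$ are independent with means
\begin{equation}\label{eq:post}
\mu_j=\tanh\Big\{\sum_{i:\,j(s_i)=j}\operatorname{artanh}(\eps\varphi(s_i))
-\eps\nu_j\Big\},\qquad \nu_j=n\int_{\text{cell }j}\lambda_0\varphi .
\end{equation}
Let $\cE$ be the event that no block contains more than $\ell$ attempts. By the
Poisson tail bound, $\Pr(\cE^c)\le n(C/\sqrt\ell)^\ell$, which is smaller than any
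power of $1/n$. Put $\sigma_i^2=\sigma^2(s_i)$ and
\[
z_I=\E\Big\{\prod_{i\in I}\zeta(s_i)\Bigm|S\Big\},\qquad z_i=z_{\{i\}},
\]
\[
\Delta=\sum_i(1-R_i)\sigma_i^2z_i,\qquad J_1=\sum_iR_i\sigma_i^2z_i^2,\qquad
J_3=\sum_Iz_I^2 .
\]
The last sum is over sets $I$ of assessed attempts that lie in one block and have
odd size at least three.

\begin{lemma}\label{l:mix}
Let $\theta$ have density $\cos^2(\pi\theta/2)$ on $(-1,1)$. Every estimator
satisfies
\[
\E(V^*-V)^2\ge\E\sum_i(1-R_i)\sigma_i^2
+\{1-o(1)\}\frac{\{\E(\Delta;\cE)\}^2}{\E(J_1+J_3;\cE)+10}-o(n).
\]
\end{lemma}

\begin{proof}
Let $\mathcal D$ consist of $S$, the access indicators, and the observed
durations. Its law does not depend on $\theta$. Given $S$, it is independent of
all signs and labels. Put $\bar V=\sum_i(1-R_i)p_i$. Conditioning on the signs and
the data gives
\[
\E(V^*-V)^2=\E\sum_i(1-R_i)p_i(1-p_i)+\E(V^*-\bar V)^2 .
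\]
The first term is $\E\sum_i(1-R_i)\sigma_i^2+o(n)$.

Given $(\mathcal D,\theta)$, the blocks are independent, and $\bar V$ has mean
$V_\theta=\sum_i(1-R_i)p_0(s_i)+\theta\Delta$. Thus
$\E(\bar V-V_\theta)^2\le C\eps^2n\sqrt\ell$. The inequality
$(x-y)^2\ge(1-\eps)x^2-y^2/\eps$ now gives
$\E(V^*-\bar V)^2\ge(1-\eps)\E(V^*-V_\theta)^2-o(n)$.

Let $y_i=Y_i-p_0(s_i)$. Given $\mathcal D$, the likelihood of the observed labels
in block $B$, relative to $p_0$, is
\[
\E\Big[\prod_{i\in B,\,R_i=1}\{1+T_B\zeta(s_i)y_i\}\Bigm|S\Big]
=\sum_{|I|\text{ even}}z_I\prod_{i\in I}y_i
+\theta\sum_{|I|\text{ odd}}z_I\prod_{i\in I}y_i,
\]
where the expectation is over the signs. On $\cE$ this equals $1+O(\eps\ell)$.
Under $p_0$, the products $\prod_{i\in I}y_i$ are orthogonal, with squared norms
$\prod_{i\in I}\sigma_i^2$. On $\cE$, the conditional Fisher information
$\mathcal I(\theta)$ is therefore at most $\{1+o(1)\}(J_1+J_3)$.

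The van Trees inequality (Gill and Levit, 1995) bounds the conditional Bayes risk
for $V_\theta$ below by
$\Delta^2/[\E\{\mathcal I(\theta)\mid\mathcal D\}+\mathcal I_0]$. Here
$\mathcal I_0=\pi^2<10$ is the information of the prior. Integrating over $\cE$
and applying the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsubsection*{S3.2\quad Lower bound in Theorem~\ref{t:two}}

Consider a finite sum
\begin{equation}\label{eq:Phi}
\Phi(t,\eta)=\sum_m\chi_m(t)\prod_{x\in\eta}\{1+\psi_m(x)\},
\end{equation}
where $\chi_m$ is continuous on $[0,1]$ and $\psi_m$ is continuous with compact
support in $[0,\infty)$. Take $b=\ell^{-1/2}$, $\eps=\ell^{-3}$, $\varphi=1$, and
$X_j=\xi_j/\eps+\nu_j$. Define
\[
\zeta(t)=n^{-1/3}\sum_m\chi_m(t)\prod_{d\ge1}\{1+\psi_m(db)X_{j(t)-d}\},
\]
with the product restricted to the block of $t$. It has $O(\sqrt\ell)$ nontrivial
factors, each $O(\ell^3)$. So $|\zeta|\le n^{-1/3+o(1)}\le2\eps$ for large $n$,
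and $J_3\le n^{-1+o(1)}$ on $\cE$.

Let $N_j$ count the attempts in cell $j$. By \eqref{eq:post},
$\E(X_j\mid S)=N_j+O(\ell^{-3})$ on $\cE$. By posterior independence, $z_i$ is
obtained by substituting these means in $\zeta(s_i)$. Thus on $\cE$,
$n^{1/3}|z_i|\le C^{1+N'}$, where $N'$ counts the attempts within a fixed multiple
of $1/n$ before $s_i$. This bound has bounded moments of every order.

The restriction to one block affects a set of times of measure $o(1)$. Elsewhere,
since $b\to0$, the value of $n^{1/3}z_i$ for an attempt added at $t$ converges in
law to $\Phi(t,\eta)$, jointly with its inclusion probability. Apply the Mecke
formula and Lemma~\ref{l:local}(i) conditionally on the signs. Writing
$\langle X\rangle=\int_0^1\lambda_0\sigma^2\,\E X(t,\eta)\,dt$, we obtain
\[
n^{-2/3}\E(\Delta;\cE)\to\langle(1-\Pi)\Phi\rangle,\qquad
n^{-1/3}\E(J_1;\cE)\to\langle\Pi\Phi^2\rangle .
\]
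For every $\delta>0$, Lemma~\ref{l:mix} now gives
\begin{equation}\label{eq:ratio}
\liminf_n\frac{M_n(0,\delta)}n\ge\langle1-\Pi\rangle
+\frac{\langle(1-\Pi)\Phi\rangle^2}{\langle\Pi\Phi^2\rangle}.
\end{equation}

The functions \eqref{eq:Phi} are dense for the norm $\langle X^2\rangle^{1/2}$.
Indeed, suppose $X$ is orthogonal to all of them. Then for almost every $t$,
$\E[X\prod_{x\in\eta}\{1+\psi(x)\}]=0$ for a countable dense family of $\psi$.
Uniqueness of Laplace functionals gives $X=0$.

Hence \eqref{eq:ratio} extends to $\Phi=\min\{(1-\Pi)/\Pi,M\}$. For this choice,
$\Pi\Phi^2\le(1-\Pi)\Phi$, so the ratio is at least $\langle(1-\Pi)\Phi\rangle$.
Letting $M\to\infty$ gives the lower bound
$\langle1-\Pi+(1-\Pi)^2/\Pi\rangle=\langle1/\Pi-1\rangle$, as claimed. \qed

\medskip
The derivation of \eqref{eq:ratio} also applies when every duration equals $1/n$.
In that case $R_i$ is determined by the gaps since the last gap exceeding one. So
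Lemma~\ref{l:local}(i) holds with $\Pi\in\{0,1\}$ and $\Pr(\Pi=0)>0$. Letting
$\Phi\to1-\Pi$ gives $M_n(0,\delta)/n\to\infty$, as stated in Section~6.

\subsubsection*{S3.3\quad Lower bounds in Theorem~\ref{t:one}}

Let $\alpha<1/4$ and $v=\int\lambda_0^2\sigma^2$. Take
\[
b=h\ell^7,\quad \eps=(b/n)^\alpha\ell^{-3},\quad D=\lfloor1/b\rfloor,\quad
H=\sum_{d=1}^D\frac1d,\quad w_d=\frac{\one\{1\le d\le D\}}{dH}.
\]
Then $H\sim\kappa_\alpha\ell$ and $n\eps^4b^2\ge\ell^2$. Let $\varphi$ vanish at
the cell boundaries, rise linearly over a fraction $1/\ell$ of the cell at each
end, and equal one in between. Let $\mu_j^0=-\tanh(\eps\nu_j)$, the posterior mean
for an empty cell. Set $\zeta=0$ on the first $D$ cells of each block, which have
total length $o(1)$. Elsewhere set
\[
\zeta(t)=\eps\varphi(t)\sum_dw_d\{\xi_{j(t)-d}-\mu^0_{j(t)-d}\}.
\]
The perturbations in \eqref{eq:prior} have $\alpha$-H\"older seminorm at most
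$C\eps(\ell n/b)^\alpha=o(1)$. The perturbed pairs thus lie in $\cP_\alpha$ for
large $n$.

By \eqref{eq:post}, uniformly on $\cE$ and outside the excluded cells,
\begin{equation}\label{eq:z}
z_i=\{1+o(1)\}\,\eps^2\varphi(s_i)\sum_{i'<i}w_{j(s_i)-j(s_{i'})}\varphi(s_{i'}).
\end{equation}
If an earlier attempt lies $d$ cells before $s_i$, then $\pi_i\le g_i\le(d+1)b$.
We evaluate moments of \eqref{eq:z} by the Mecke formula, conditionally on the
signs. The event $\cE^c$ contributes negligibly.

\emph{The signal.} Since $\sum_dw_d=1$, we have
$\E(\sum_i\sigma_i^2z_i;\cE)\sim n\eps^2bv$. The assessed attempts account for at
most $Cn\eps^2b^2\sum_d(d+1)w_d\le Cn\eps^2b/H$ of this. Hence
$\E(\Delta;\cE)\sim n\eps^2bv$.

\emph{The leading information.} In the square of \eqref{eq:z}, the diagonal terms
contribute to $\E(J_1;\cE)$ at most
\[
\{1+o(1)\}\,n\eps^4b^2v\sum_d(d+1)w_d^2\sim n\eps^4b^2v/H .
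\]
The off-diagonal terms contribute at most
\[
Cn\eps^4b^3\sum_{d,d'}w_dw_{d'}\min(d,d')\le Cn\eps^4b^3D/H^2\le Cn\eps^4b^2/H^2 .
\]

\emph{The remainder.} Expand $\prod_{i\in I}\zeta(s_i)$ for $|I|$ odd. In each
monomial, some cell $j$ occurs an odd number $m$ of times. Since $\xi_j^m=\xi_j$,
$\mu_j\ge\mu_j^0$, and $|\mu_j^0|\le C\eps b$,
\[
|\E\{(\xi_j-\mu_j^0)^m\mid S\}|\le(\mu_j-\mu_j^0)+C4^m\eps b .
\]
The factors from other cells are conditionally independent of $\xi_j$, and each is
bounded by two. Summing against the weights gives
\[
|z_I|\le C(4\eps)^{|I|-1}\sum_{i\in I}(z_i+\eps^2b).
\]
On $\cE$, an attempt belongs to at most $\ell^{m-1}$ sets of size $m$ within its
block. Therefore
\[
J_3\le C(\eps^2\ell)^2\sum_iR_i(z_i^2+\eps^4b^2),\qquad\text{so}\qquad
\E(J_3;\cE)=o(n\eps^4b^2/H).
\]

Because $n\eps^4b^2/H\to\infty$, Lemma~\ref{l:mix} yields
\[
M_n(\alpha,\delta)\ge\{1-o(1)\}\frac{(n\eps^2bv)^2}{n\eps^4b^2v/H}
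=\{1-o(1)\}\,\kappa_\alpha v\,n\log n .
\]
For the global bound, take $p_0=1/2$ and let a constant $\lambda_0$ increase to
$\lambda_+$. \qed

\subsection*{S4\quad Proof of Theorem~\ref{t:gen}}

Let $\mathcal H_t$ be generated by $S$ and by the labels and completions up to time
$t$. Put $U_i=\one(A_i)Y_i/e_i$. For $c\ge2$, the variable $U_i-Y_i$ is
$\mathcal H_{s_i}$-measurable and has mean zero given $\mathcal H_{s_{i-2}}$. Its
conditional second moment is at most $1/e_i$. The sums over odd and even $i$ are
therefore martingales. Suppose $e_i$ satisfies the final lower bound in
\eqref{eq:low} on an event $\cE_1$ determined by $S$. Then \eqref{eq:sum} gives
\begin{equation}\label{eq:oracle}
\E\Big[\Big\{\sum_i(U_i-Y_i)\Big\}^2+\sum_iU_i^2;\ \cE_1\Big]\le Cn .
\end{equation}

\emph{Case (a).} Let $c\ge2$.
\begin{itemize}
\item If $F_i\ge2$, then $e_i=1$.
\item If $F_i=1$, then $e_i\ge1-e^{-(g_{i-1}+g_i)/L}$.
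\item If $F_i=0$, then
$e_i\ge\max\{(1-e^{-g_{i-1}/L})^2,\ e^{-Lg_{i-1}}(1-e^{-g_i/L})\}$.
\end{itemize}
So \eqref{eq:oracle} holds with $\cE_1$ the sure event. For $c=1$, we have
$e_i\ge1-e^{-g_i/L}$. As in Section~S2.2, the martingale $\sum_ia_i(U_i-Y_i)$ then
has variance $O(n\ell)$. Lemma~\ref{l:shift} still applies, since it does not
involve durations.

Let $\Delta_q=\sup|\widehat q/q-1|$. The event $A_i$ concerns at most $c$ calls
over at most two gaps. Bounding the likelihood ratio of their completion times
gives $|\log(\widehat e_i/e_i)|\le C\Delta_q(1+g_{i-1}+g_i)$ when
$\Delta_q\le1/2$. The largest gap is $O_p(\ell)$. With probability tending to one,
replacing $e_i$ by $\widehat e_i$ thus changes the estimator by at most
$C\Delta_q\sum_ia_iU_i(1+g_{i-1}+g_i)$. The sum has mean $O(n)$, so the change is
$O_p(\sqrt n)$.

\emph{Case (b).} Let $\cE_1$ be the event that all $g_i\le\ell^2$ and that every
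interval of length $x\ge k/n$ contains at most $2\lambda_+nx$ attempts. Then
$\Pr(\cE_1)\to1$, and we work on this event. Only indices with $F_i\le1$ need
attention, since otherwise $e_i=\widehat e_i=1$.

Let $\Lambda(t)$ be the total hazard of the calls in progress just after $t$, and
let $x_i=\Lambda(s_{i-2})/n$. If $F_i\le1$, at least $\gamma n-1$ calls are in
progress, and at most $\gamma n/2$ of them are younger than $\gamma/(4\lambda_+)$.
Hence $C^{-1}\le x_i\le C$. For $x$ in a compact subset of $(0,\infty)$, direct
differentiation gives
\begin{equation}\label{eq:f}
f_i(x)\asymp\min(1,g_i+g_{i-1}^{2-F_i}),\qquad |f_i'(x)|+|f_i''(x)|\le Cf_i(x).
\end{equation}

We first compare $e_i$ with $f_i(x_i)$. Given $\mathcal H_{s_{i-2}}$, the old calls
end independently. The expected numbers that end in the two gaps are $x_ig_{i-1}$
and $x_ig_i$, up to factors $1+O(\ell^2/n)$. By the Poisson approximation
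inequality of Le Cam (1960), the total variation distance between these two counts
and independent Poisson counts with the same means is at most the sum of the
squared individual probabilities of ending. That sum is at most
$C(g_{i-1}+g_i)^2/n\le C\ell^4f_i(x_i)/n$. For Poisson counts with means
$x_ig_{i-1}$ and $x_ig_i$, the event $A_i$ has probability $f_i(x_i)$. Therefore
\[
e_i=f_i(x_i)\{1+O(\ell^4/n)\},
\]
and \eqref{eq:oracle} holds.

Next we compare $\widehat x_i$ with $x_i$. After time $1$, continue the completions
as an independent Poisson process with $\Lambda=1$. By the time-change theorem
(Daley and Vere-Jones, 2003, Section 7.4), each
$E_l=\int_{t_{l-1}}^{t_l}\Lambda$ is standard exponential and independent of
$\mathcal H_{t_{l-1}}$. Let $\bar E_i$ be the mean of
$E_{l(i)+1},\dots,E_{l(i)+k}$. With probability tending to one, all means of $k$
consecutive $E_l$ with $l\le3\lambda_+n$ lie in $[1/2,2]$.

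The function $\Lambda$ jumps by at most $L$ at an attempt or completion, and its
slope is otherwise $O(n)$. On the event just described, it follows that $k+1$
completions occur within time $Ck/n$ after $s_i$, unless $s_i>1-Ck/n$. Until they
have occurred, or time $1$ is reached, $\Lambda=nx_i+O(k)$. Whenever
$t_{l(i)+k}\le1$, we thus have $1/\widehat x_i=(\bar E_i/x_i)\{1+O(k/n)\}$. Taylor
expansion and \eqref{eq:f} give
\[
e_i/\widehat e_i=1+\beta_i(\bar E_i-1)+O\{(\bar E_i-1)^2+n^{-1/2}\},
\]
where $\beta_i$ is bounded and $\mathcal H_{s_{i-2}}$-measurable. The remaining
indices have $s_i>1-Ck/n$ and $\widehat e_i=1$. For them the error in this
expansion is bounded, and the sum of their $U_i$ is $O_p(k)$.

Multiply the expansion by $U_i$ and sum. The remainder is $O_p(\sqrt n)$, because
$\E\sum_iU_i\le\lambda_+n$ and $\E\{(\bar E_i-1)^2\mid\mathcal H_{s_i}\}=1/k$. The
linear term is the martingale
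\[
\sum_l(E_l-1)\,\frac1k\sum_{j=l-k}^{l-1}G_j,\qquad
G_j=\sum_{i:\ l(i)=j,\ F_i\le1}\beta_iU_i .
\]
If $F_i\le1$ and $A_i$ occurs, some call ends in $(s_{i-2},s_i)$. So each $G_j$ has
at most two nonzero terms. By Jensen's inequality and \eqref{eq:oracle}, the
martingale has second moment on $\cE_1$ at most $\E(\sum_jG_j^2;\cE_1)\le Cn$.
Hence $\widetilde V-V=\sum_i(U_i-Y_i)+O_p(\sqrt n)=O_p(\sqrt n)$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Asanjarani, A., Nazarathy, Y., and Taylor, P. (2021). A survey of parameter and
state estimation in queues. arXiv:2012.14614.

Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a
density. \emph{Annals of Statistics}, 23:11--29.

Bodas, S. A., Mandjes, M., and Ravner, L. (2023). Statistical inference for a
service system with non-stationary arrivals and unobserved balking.
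arXiv:2311.16884.

Daley, D. J. and Vere-Jones, D. (2003). \emph{An Introduction to the Theory of
Point Processes, Volume I}. Springer, 2nd edition.

Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle?
arXiv:2504.13273.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a
Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without
replacement from a finite universe. \emph{Journal of the American Statistical
Association}, 47:663--685.

Inoue, Y., Ravner, L., and Mandjes, M. (2020). Estimating customer impatience in a
service system with unobserved balking. arXiv:2005.03576.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and
inverse weight estimation. \emph{Econometrica}, 78:2021--2042.

Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge
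University Press.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution.
\emph{Pacific Journal of Mathematics}, 10:1181--1197.

Mou, W., Ding, P., Wainwright, M. J., and Bartlett, P. L. (2023). Kernel-based
off-policy estimation without overlap: Instance optimality beyond semiparametric
efficiency. arXiv:2301.06240.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate
(CODA) asymptotic theory for semi-parametric models. \emph{Statistics in
Medicine}, 16:285--319.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression
coefficients when some regressors are not always observed. \emph{Journal of the
American Statistical Association}, 89:846--866.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009).
Semiparametric minimax rates. \emph{Electronic Journal of Statistics},
3:1305--1321.

Wolff, R. W. (1982). Poisson arrivals see time averages. \emph{Operations
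Research}, 30:223--231.

Zhang, S. and Ouyang, J. (2026). Mental health support hotlines as
capacity-limited services: Joint modeling of demand, assessment, and unassessed
calls. arXiv:2609.38813.

\endgroup
\end{document}
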